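# A Max–Min Proof of Exponential Convergence for Projected Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

***Abstract*—Daeijavad and Asoodeh proved that projected Langevin Monte Carlo (P-LMC) converges exponentially fast in $\mathsf E_\gamma$-divergence for smooth, possibly non-convex potentials. Their proof and its later refinements rest on a two-point formula for the contraction coefficient of a Markov kernel. We give a short proof from first principles, with the same constants. It shows, by one Gaussian change of measure, that each iteration contracts $\sup g-\gamma\inf g$ for every bounded nonnegative test function $g$. Contraction coefficients, data processing, joint convexity and decompositions of measures are not needed. We also derive the accompanying bounds for $f$-divergences and for convex potentials.**

## I. Introduction

Langevin Monte Carlo draws approximate samples from a Gibbs distribution by adding Gaussian noise to gradient descent on its potential. Two modifications are common. A constraint is enforced by projecting each iterate, and the gradient of a long sum is estimated from a random batch of its terms. Together they give the following chain.

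**Definition 1.** *Let $\mathcal K\subset\mathbb R^d$ be compact and convex with diameter $D>0$, and let $\Pi_{\mathcal K}$ be the Euclidean projection onto it. Given potentials $u_1,\dots,u_n$, a step size $\eta>0$ and $X_0\in\mathcal K$, P-LMC is the chain*

$$X_{k+1}=\Pi_{\mathcal K}\big[\psi_{B_k}(X_k)+\sqrt{2\eta}\,Z_k\big],\qquad \psi_B(x):=x-\frac{\eta}{|B|}\sum_{i\in B}\nabla u_i(x).$$

*Here $B_k$ is a uniform random subset of $\{1,\dots,n\}$ of fixed size $b\ge1$, $Z_k\sim\mathcal N(0,\mathbb I_d)$, and $X_0$, the batches and the noises are all independent.*

The main theorem of Daeijavad and Asoodeh [1, Theorem 1] says that smoothness of the potentials alone makes the law of $X_k$ converge to the stationary distribution $\pi^\eta$. It gives an explicit exponential rate in every $\mathsf E_\gamma$-divergence. The dependence of this rate on $\gamma$ is what yields their bound for general $f$-divergences [1, Theorem 2].

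### A. Contribution

We prove the main theorem of [1] by following one function backward in time, in place of two distributions forward in time. For an event $A$, put $g(x)=\mathbb P(X_k\in A\mid X_0=x)$. Under any initialization, the probability that $X_k\in A$ lies between $\inf g$ and $\sup g$. It therefore suffices to bound $\sup g-\gamma\inf g$.

Existing proofs need a theorem that reduces a pair of arbitrary distributions to a pair of points. The quantity $\sup g-\gamma\inf g$ already involves only pairs of points, so that reduction disappears. The gradient step and the projection are absorbed into the test function. What remains is the single estimate (5) below.

Section II contains the complete proof and relies on no outside result. The same argument gives the batch-averaged rate of [2], as well as the existence and uniqueness of $\pi^\eta$. Sections III and IV deduce the other two theorems of [1].

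### B. Related Works

The proofs in [1] and in its extension [2] factor an iteration into three Markov kernels. They use data processing and joint convexity to isolate the Gaussian kernel, and then quote its contraction coefficient from Asoodeh, Diaz and Calmon [3]. That coefficient comes from a two-point formula [3, Theorem 3], which extends Dobrushin's formula for total variation. For deterministic batches, the convergence bound is already contained in [3, Theorem 1].

The reduction to two points also appears in Balle et al. [4, Theorem 1]. They split two distributions into a common part and mutually singular remainders. They then normalize the remainders, which changes $\gamma$, and finish with monotonicity in $\gamma$ and joint convexity.

Multi-step arguments give sharper mixing times [5]–[7]. The most recent of these [7] recovers the theorem considered here when its block length is one, but it too invokes the two-point formula. Table I compares the ingredients.

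**TABLE I.** Ingredients of proofs of the $\mathsf E_\gamma$ bound.

| Task | In [1], [2], [7] | Here |
|---|---|---|
| Reduce distributions to points | Two-point formula | An average lies between $\inf$ and $\sup$ |
| Handle drift and projection | Data processing | Part of the test function |
| Average over batches | Joint convexity | Linearity |
| Compare Gaussians | Exact divergence and its monotonicity in the shift | One lognormal expectation |

Tracking the maximum and minimum of transition probabilities is Markov's classical method [8], [9, Ch. V], and it is the case $\gamma=1$ of our argument. Our contribution is to run it with the weight $\gamma$, which produces a counterpart for functions of the contraction inequalities in [3], [4]. The Gaussian change of measure and the padding of a shift by an extra coordinate are standard devices. Section III condenses the corresponding calculation in [1], and Section IV uses the same convexity estimate as [1].

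### C. Notation and Definitions

All sets and functions are Borel measurable. We write $\mu_k$ for the law of $X_k$, with $\mu_0$ arbitrary. For a bounded function $g$ on $\mathcal K$, let

$$\mathsf P_Bg(x):=\mathbb E\,g\big(\Pi_{\mathcal K}[\psi_B(x)+\sqrt{2\eta}\,Z]\big),\qquad Z\sim\mathcal N(0,\mathbb I_d),$$

and let $\mathsf P$ be the average of $\mathsf P_B$ over the random batch. Thus $\mathsf P^kg(x)=\mathbb E[g(X_k)\mid X_0=x]$. A function is $M$-smooth if its gradient is $M$-Lipschitz.

For $\gamma\ge1$, define

$$\mathsf E_\gamma(\mu\|\nu):=\sup_A\,[\mu(A)-\gamma\nu(A)],\qquad \Delta_\gamma(g):=\sup g-\gamma\inf g.$$

The total variation distance is $\mathsf{TV}=\mathsf E_1$. For convex $f$ with $f(1)=0$, put $D_f(\mu\|\nu):=\int f(\mathrm d\mu/\mathrm d\nu)\,\mathrm d\nu$. Finally, let $\varphi$ be the standard normal density, $Q(t):=\int_t^\infty\varphi$, and

$$\theta_\gamma(r):=Q\Big(\frac{\log\gamma}{r}-\frac r2\Big)-\gamma\,Q\Big(\frac{\log\gamma}{r}+\frac r2\Big),\qquad r>0. \tag{1}$$

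## II. $\mathsf E_\gamma$-Mixing Time

The rate (1) is a lognormal expectation. If $\log\Lambda\sim\mathcal N(-r^2/2,r^2)$, then $\mathbb E\Lambda=1$ and

$$\mathbb E(\Lambda-\gamma)_+=\int_{\mathbb R}\big(\varphi(z-r)-\gamma\varphi(z)\big)_+\,\mathrm dz=\theta_\gamma(r), \tag{2}$$

because the integrand is positive exactly when $z>\frac{\log\gamma}{r}+\frac r2$. In particular, $0<\theta_\gamma(r)\le\theta_1(r)=1-2Q(r/2)<1$.

**Proposition 1.** *Suppose that $r>0$ satisfies*

$$\|\psi_B(x)-\psi_B(y)\|\le r\sqrt{2\eta}\quad\text{for all batches }B\text{ and all }x,y\in\mathcal K. \tag{3}$$

*Then $\Delta_\gamma(\mathsf Pg)\le\theta_\gamma(r)\,\Delta_\gamma(g)$ for every $\gamma\ge1$ and every bounded $g\ge0$.*

*Proof:* Fix $B,x,y$ and put $v=(\psi_B(x)-\psi_B(y))/\sqrt{2\eta}$, so that $\|v\|\le r$. With independent $Z\sim\mathcal N(0,\mathbb I_d)$ and $Z'\sim\mathcal N(0,1)$, set

$$G=g\big(\Pi_{\mathcal K}[\psi_B(y)+\sqrt{2\eta}\,Z]\big),\qquad \Lambda=\exp\Big(\langle v,Z\rangle+\sqrt{r^2-\|v\|^2}\,Z'-\frac{r^2}{2}\Big).$$

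Then $\log\Lambda\sim\mathcal N(-r^2/2,r^2)$. Averaging $\Lambda$ over $Z'$ leaves $e^{\langle v,Z\rangle-\|v\|^2/2}$, the density ratio that shifts the mean of $Z$ to $v$. Hence

$$\mathsf P_Bg(x)=\mathbb E[\Lambda G],\qquad \mathsf P_Bg(y)=\mathbb E[G]. \tag{4}$$

Write $m=\inf g$ and $\theta=\theta_\gamma(r)$. We obtain

$$
\begin{aligned}
\mathsf P_Bg(x)-\gamma\,\mathsf P_Bg(y)
&=\mathbb E\big[(\Lambda-\gamma)(G-m)\big]-(\gamma-1)m\\
&\le\theta\,(\sup g-m)-\theta\,(\gamma-1)m\\
&=\theta\,\Delta_\gamma(g).
\end{aligned}\tag{5}
$$

In the inequality, the first term is bounded using $0\le G-m\le\sup g-m$ and (2). The second is bounded using $(\gamma-1)m\ge0$ and $\theta\le1$. Now average over $B$ and take the supremum over $x,y$. ∎

The main theorem follows by iteration.

**Theorem 1** ([1, Theorem 1])**.** *Let every $u_i$ be $M$-smooth, and put $r=D(1+\eta M)/\sqrt{2\eta}$. For all $\gamma\ge1$ and $k\ge0$,*

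$$\max\{\mathsf E_\gamma(\mu_k\|\pi^\eta),\,\mathsf E_\gamma(\pi^\eta\|\mu_k)\}\le\theta_\gamma(r)^k.$$

*Proof:* Each $\psi_B$ is $(1+\eta M)$-Lipschitz by the triangle inequality, so (3) holds. For $A\subset\mathcal K$, let $g=\mathsf P^k\mathbf 1_A$. Both $\mu_k(A)=\int g\,\mathrm d\mu_0$ and $\pi^\eta(A)=\int g\,\mathrm d\pi^\eta$ lie in $[\inf g,\sup g]$. Therefore $\mu_k(A)-\gamma\pi^\eta(A)$ and $\pi^\eta(A)-\gamma\mu_k(A)$ are both at most

$$\Delta_\gamma(\mathsf P^k\mathbf 1_A)\le\theta_\gamma(r)^k\,\Delta_\gamma(\mathbf 1_A)\le\theta_\gamma(r)^k.\qquad∎$$

Let $T_{mix,\mathsf E_\gamma}(\varepsilon)$ be the least $k$ with $\mathsf E_\gamma(\mu_k\|\pi^\eta)\le\varepsilon$. Solving $\theta_\gamma(r)^k\le\varepsilon$, and specializing to $\gamma=1$, gives [1, Corollaries 1 and 2]. We include the rounding to an integer, which is omitted there.

**Corollary 1.** *In the setting of Theorem 1, for $0<\varepsilon<1$,*

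$$T_{mix,\mathsf E_\gamma}(\varepsilon)\le\Big\lceil\frac{\log\varepsilon}{\log\theta_\gamma(r)}\Big\rceil,\qquad \mathsf{TV}(\mu_k,\pi^\eta)\le\big[1-2Q(r/2)\big]^k.$$

**Remark 1** (General batches)**.** Inequality (5) concerns one batch at a time, so $r$ may depend on $B$. Suppose that $u_i$ is $M_i$-smooth and that the nonempty batch $B$ has probability $\beta_B$. With $M_B=|B|^{-1}\sum_{i\in B}M_i$, the same proof gives Theorem 1 with the rate

$$\sum_B\beta_B\,\theta_\gamma\Big(\frac{D(1+\eta M_B)}{\sqrt{2\eta}}\Big).$$

This is the stronger statement [2, Theorem 1].

**Remark 2** (The stationary distribution)**.** The existence of $\pi^\eta$ need not be assumed. The intervals $[\inf\mathsf P^k\mathbf 1_A,\sup\mathsf P^k\mathbf 1_A]$ are nested because $\mathsf P$ is an averaging operator. By Proposition 1, their lengths are at most $\theta_1(r)^k$. So $\mu_k(A)$ converges, uniformly in $A$, to a limit that does not depend on $\mu_0$. A uniform limit of probability measures is a probability measure. Passing to the limit in $\mu_{k+1}(A)=\int\mathsf P\mathbf 1_A\,\mathrm d\mu_k$ shows that it is stationary, and independence of $\mu_0$ gives uniqueness.

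## III. From $\mathsf E_\gamma$-Divergence to $f$-Divergences

We next integrate Theorem 1 over $\gamma$, as in [1]. One pointwise bound replaces the two separate tail computations made there. For a convex $f\in C^2(0,\infty)$ with $f(1)=0$, define

$$W(t):=f'(t)-t^{-1}f'(t^{-1})+f(t^{-1}).$$

Then $W(1)=0$ and $W'(t)=f''(t)+t^{-3}f''(t^{-1})\ge0$.

**Theorem 2.** *In the setting of Theorem 1, let $f$ be as above and put $s=e^{r^2/2+r}$. Suppose that constants $L,N$ and $K\in\mathbb N$ satisfy*

$$t^{-2}f''(t^{-1})\le L,\qquad t^{1-K}f''(t)\le N\qquad\text{for all }t\ge s. \tag{6}$$

*Then, for $k\ge\max\{K,2\}$,*

$$D_f(\mu_k\|\pi^\eta)\le W(s)\,\theta_1(r)^k+\frac{r\,(L+Ne^{Kr^2})}{k-1}\,(2\pi)^{-k/2}. \tag{7}$$

This is the form given in [2, Theorem 2]. It implies [1, Theorem 2], which has the larger number $Q(-r/2)$ in place of $\theta_1(r)$. The condition $k\ge2$ is implicit in both statements, because of the denominator $k-1$.

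*Proof:* Since $\theta_\gamma(r)\to0$ as $\gamma\to\infty$, Theorem 1 shows that $\mu_k$ and $\pi^\eta$ have the same null sets. Let $h=\mathrm d\mu_k/\mathrm d\pi^\eta>0$. Taylor's formula at $1$, with the substitution $\gamma\mapsto1/\gamma$ in the remainder when $h<1$, reads

$$f(h)=f'(1)(h-1)+\int_1^\infty\big[f''(\gamma)(h-\gamma)_++\gamma^{-3}f''(\gamma^{-1})(1-\gamma h)_+\big]\,\mathrm d\gamma.$$

Integrate against $\pi^\eta$. The linear term vanishes, and the two positive parts become $\mathsf E_\gamma(\mu_k\|\pi^\eta)$ and $\mathsf E_\gamma(\pi^\eta\|\mu_k)$. This is the known integral representation of $D_f$ [10, Corollary 3.7]. By Theorem 1,

$$D_f(\mu_k\|\pi^\eta)\le\int_1^\infty W'(\gamma)\,\theta_\gamma(r)^k\,\mathrm d\gamma.$$

Since $\theta_\gamma(r)\le\theta_1(r)$, the interval $[1,s]$ contributes at most $W(s)\theta_1(r)^k$.

On $[s,\infty)$, write $\gamma=e^{rx+r^2/2}$ with $x\ge1$, so that $\mathrm d\gamma=r\gamma\,\mathrm dx$. From $rx\le(r^2+x^2)/2$ we get $\gamma\le e^{r^2+x^2/2}$. Thus (6) and $K\le k$ give

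$$\gamma W'(\gamma)\le L+N\gamma^K\le(L+Ne^{Kr^2})\,e^{kx^2/2}.$$

Also, $\theta_\gamma(r)\le Q(x)\le\int_x^\infty\frac zx\varphi(z)\,\mathrm dz=\varphi(x)/x$ by (1). The exponentials in $x$ cancel, leaving

$$\int_s^\infty W'(\gamma)\,\theta_\gamma(r)^k\,\mathrm d\gamma\le r\,(L+Ne^{Kr^2})\,(2\pi)^{-k/2}\int_1^\infty x^{-k}\,\mathrm dx.$$

The last integral equals $1/(k-1)$. ∎

Substituting the usual generators recovers [1, Corollary 3].

**Corollary 2.** *The bound (7) holds with the following values, where $\alpha>1$.*

| Divergence | $f(t)$ | $f''(t)$ | $K$ | $L=N$ | $W(s)$ |
|---|---|---|---|---|---|
| $\mathsf{KL}$ | $t\log t$ | $1/t$ | $1$ | $1$ | $\frac{r^2}{2}+r+1-s^{-1}$ |
| $\chi^2$ | $(t-1)^2$ | $2$ | $1$ | $2$ | $2s-1-s^{-2}$ |
| Hellinger $\mathcal H_\alpha$ | $\frac{t^\alpha-1}{\alpha-1}$ | $\alpha t^{\alpha-2}$ | $\lceil\alpha-1\rceil$ | $\alpha$ | $\frac{\alpha s^{\alpha-1}-1}{\alpha-1}-s^{-\alpha}$ |

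*The last row also bounds the Rényi divergence $D_\alpha=\frac1{\alpha-1}\log\big(1+(\alpha-1)\mathcal H_\alpha\big)$, which is increasing in $\mathcal H_\alpha$.*

## IV. Mixing Time for Convex Potentials

The potentials entered the argument only through (3). Convexity allows a smaller $r$ there.

**Theorem 3** ([1, Theorem 3])**.** *Let every $u_i$ be convex and $M$-smooth on $\mathbb R^d$, and let $\eta\le2/M$. Then Theorem 1 and Corollary 1 hold with $r=D/\sqrt{2\eta}$. In particular,*

$$\mathsf{TV}(\mu_k,\pi^\eta)\le\Big[1-2Q\Big(\frac{D}{2\sqrt{2\eta}}\Big)\Big]^k.$$

*Proof:* For a convex $M$-smooth function $U$ on $\mathbb R^d$, the vector $w=\nabla U(x)-\nabla U(y)$ satisfies $\langle w,x-y\rangle\ge\|w\|^2/M$ [11, Theorem 2.1.5]. Taking $U=|B|^{-1}\sum_{i\in B}u_i$ and $x,y\in\mathcal K$ gives

$$\|\psi_B(x)-\psi_B(y)\|^2\le\|x-y\|^2-\eta\Big(\frac2M-\eta\Big)\|w\|^2\le D^2.$$

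So (3) holds with $r=D/\sqrt{2\eta}$, and the proof of Theorem 1 applies unchanged. ∎

## V. Discussion

The exponential convergence of P-LMC comes from two facts. By (4), a step from $x$ is a step from $y$ reweighted by a lognormal variable. By (5), such a reweighting contracts $\sup g-\gamma\inf g$. The second fact does not use Gaussianity: any weight $\Lambda\ge0$ with mean one gives the factor $\mathbb E(\Lambda-\gamma)_+$.

The rates proved here are those of [1], [2]. The sharper mixing times of [5]–[7] require a further idea, namely spreading the Gaussian shift over many iterations, and we do not reprove them.
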